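# A martingale construction of the prior for reversible random walks with amnesia

Claude

*Autonomous unpublished manuscript*

**Summary.** Bacallado, Pande, Favaro and Trippa based a Bayesian analysis of reversible sequences on a representation theorem: a certain reinforced process is a mixture of reversible random walks with amnesia. We give a short, self-contained proof which needs neither a de Finetti theorem nor the recurrence of the reinforced process. Its one tool is the likelihood ratio between two choices of initial weights. Halving the weights shows that the limiting chain is not degenerate, and adding a loop to them shows that the mixture gives that loop the correct probability.

**Keywords:** conjugate prior, likelihood ratio, martingale, reinforced random walk, reversibility.

## 1. Introduction

A reinforcement scheme specifies predictions directly. To interpret them as Bayesian predictions, one has to show that the scheme is a mixture of the models under study. For reversible Markov chains the relevant scheme is the edge-reinforced random walk, whose mixing distribution was developed as a prior by Diaconis and Rolles (2006). Bacallado (2011) extended the scheme to chains of higher order. Bacallado et al. (2016) applied it to random walks with amnesia, in which the length of memory changes at random. Their main theorem, Proposition 5 of that paper, states that the reinforced process is a mixture of reversible walks of this kind.

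Their argument rests on results of Bacallado (2011), which are obtained in four stages. First, the process is shown to be Markov exchangeable. Second, it is shown to be recurrent. This stage is delicate, because visits to the reversal of a state also raise the weight at that state. It is handled by applying the de Finetti theorem of Diaconis and Freedman (1980) to an auxiliary two-state process, followed by a conditional Borel–Cantelli argument. Third, another application of the Diaconis–Freedman theorem produces a mixture. Fourth, the components of the mixture are shown to be reversible. Bacallado, Sabot and Tarrès (2021) treat more general graphs and compute the mixing density; they too obtain the limiting chain from the Diaconis–Freedman theorem. For the ordinary edge-reinforced walk, Sabot and Tarrès (2015) recover the mixture in another way, through a continuous-time process and its explicit limit law.

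We keep only the formula for path probabilities behind the first stage, and prove it in a few lines. The other three stages are replaced by one likelihood ratio, used twice. The mixing variable appears as the limit of the normalized weights, so its reversibility is automatic. Three textbook facts are used without proof:

1. A non-negative martingale converges almost surely to a finite limit, and a bounded martingale has the same mean as its limit.
2. A finite irreducible Markov chain visits every state infinitely often, almost surely, and has a unique stationary distribution.
3. For fixed real $h$, $\Gamma(z+h)/\Gamma(z)\sim z^h$ as $z\to\infty$.

Several ingredients have precedents. Limits of likelihood ratios are a classical way to study the Pólya urn (Blackwell and Kendall, 1964), and cutting a path at its returns to the origin is the starting point of Diaconis and Freedman (1980). Bacallado (2011, Proposition 5.4) adds cycles to the weights, and subtracts them, to compute moments of the prior. Ding and Anantharam (2026) compare edge-reinforced walks with different initial weights. These last two calculations take the mixture representation as given, whereas here a change of weights is used to prove it.

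## 2. Reversible dynamics and reinforcement

### 2.1. Walks with amnesia

Let $\mathcal X$ be finite and let $\mathcal X_s=\mathcal X\cup\{s_1,\dots,s_n\}$. A random walk with amnesia is an $n$th-order Markov chain on $\mathcal X_s$ which encodes a walker with a memory of variable length. The memory $y_1\cdots y_{n-k}\in\mathcal X^{n-k}$ is recorded as the $n$-gram $s_k^k\,y_1\cdots y_{n-k}$, where $s_k^k$ stands for $k$ copies of $s_k$. From this $n$-gram the sequence can continue with

- $s_{k+1}^{k+1}\,y_2\cdots y_{n-k}$ if $k<n$, so that the walker forgets $y_1$; or
- $z\,s_{k-1}^{k-1}\,y_1\cdots y_{n-k}\,z$ if $k>1$, so that the walker moves to $z\in\mathcal X$.

Definition 1 of Bacallado et al. (2016) imposes these rules letter by letter. It thereby specifies a set $\mathcal A\subset\mathcal X_s^{n+1}$ of allowed transitions, and leaves their probabilities free. Nothing else about the model matters here, and our proof holds for every set $\mathcal A$.

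We regard $n$-grams as vertices. An $(n+1)$-gram $e$ is a directed edge from its first $n$ letters, $e^-$, to its last $n$ letters, $e^+$. The reversal of a word $u$ is $u^*$, so $e^*$ goes from $(e^+)^*$ to $(e^-)^*$. We write $\mathbf 1_u$ for the indicator function of $\{u\}$. A function $f$ on words is *symmetric* if $f(u^*)=f(u)$ for all $u$.

For a function $w$ on edges put
$$
\bar w(v)=\sum_{e:\,e^-=v}w(e),\qquad p_w(e)=\frac{w(e)}{\bar w(e^-)},
$$
with $0/0=0$. We call $w$ *balanced* if $\bar w(v)=\sum_{e:\,e^+=v}w(e)$ for all $v$. If $w$ is non-negative and balanced, then $\bar w$ is a stationary measure for the transition probabilities $p_w$. In Bacallado et al. (2016), $w$ and $\bar w$ are denoted by $w_{n+1}$ and $w_n$, and symmetry of $w$ is the condition for reversibility.

**Definition 1** *A non-zero function $w:\mathcal X_s^{n+1}\to[0,\infty)$ parametrizes a reversible random walk with amnesia if it is balanced, symmetric and zero outside $\mathcal A$. The walk has transition probabilities $p_w$.*

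### 2.2. The reinforced process

Fix a function $a$ as in Definition 1, and an initial $n$-gram $o$ with $o=o^*$ and $\bar a(o)>0$. If the initial palindrome is random, we condition on it throughout.

**Definition 2** *The reinforced process starts at $v_0=o$ with weights $w^0=a$. Given the past up to time $t$, it leaves $v_t$ along the edge $e$ with probability $p_{w^t}(e)$. If $e_{t+1}$ is the chosen edge, then*
$$
v_{t+1}=e_{t+1}^+,\qquad w^{t+1}=w^t+\mathbf 1_{e_{t+1}}+\mathbf 1_{e_{t+1}^*}.\tag{1}
$$
*The letters $(Y_i)_{i\ge1}$ of the process are given by $v_t=(Y_{t+1},\dots,Y_{t+n})$.*

The following result is Proposition 5 of Bacallado et al. (2016), together with a description of the mixing distribution.

**Proposition 1** *Almost surely, $w^t/(2t)$ converges to a function which parametrizes a reversible random walk with amnesia. Let $\mu$ be the law of the limit. For every $N>n$ and every $(y_1,\dots,y_N)\in\mathcal X_s^N$ which begins with $o$,*
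$$
\operatorname{pr}(Y_1=y_1,\dots,Y_N=y_N)=\int\prod_{i=1}^{N-n}\frac{x(y_i,\dots,y_{i+n})}{\sum_{z\in\mathcal X_s}x(y_i,\dots,y_{i+n-1},z)}\,d\mu(x).\tag{2}
$$

We do not assume that $a$ is irreducible, so we first discard the states that cannot be visited. Let $V$ be the set of vertices reachable from $o$ along edges with $a(e)>0$, and let $E$ be the set of such edges with $e^-\in V$. From now on a *path* starts at $o$ and uses edges of $E$, and a *loop* is a path which ends at $o$.

By balance, the total weight entering any set of vertices equals the total weight leaving it. No weight leaves the set of vertices reachable from a given $v\in V$. Hence none enters, and that set must contain $o$. Thus $(V,E)$ is strongly connected, every edge of $E$ lies on a loop, and $a$ remains balanced when restricted to $E$. The reversal of a loop is a loop, since $a$ is symmetric and $o=o^*$. So $V$ and $E$ are closed under reversal, and the process only uses and reinforces edges of $E$.

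Let $\mathcal W$ be the set of strictly positive, balanced, symmetric functions on $E$. We regard $a$ as an element of $\mathcal W$. For $b\in\mathcal W$ and a path $\gamma=(e_1,\dots,e_m)$, let $P_b(\gamma)$ be the probability that the reinforced process with initial weights $b$ begins with $\gamma$. Let
$$
Q_b(\gamma)=\prod_{i=1}^m p_b(e_i)
$$
be the corresponding probability for the irreducible Markov chain with parameter $b$.

## 3. A martingale construction of the prior

### 3.1. Path probabilities

For a word $u$ and $z>0$ define
$$
G_u(z)=\begin{cases}\Gamma(z)^{1/2}&\text{if }u\ne u^*,\\ 2^{z/2}\,\Gamma(z/2)&\text{if }u=u^*.\end{cases}
$$
For a positive symmetric function $f$, on $E$ or on $V$, let $\Phi(f)=\prod_uG_u(f(u))$. Whether or not $u$ is a palindrome, the identity $\Gamma(z+1)=z\Gamma(z)$ gives
$$
\Phi(f+\mathbf 1_u+\mathbf 1_{u^*})=f(u)\,\Phi(f).\tag{3}
$$
Along a path, define
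$$
d^t(u)=\bar w^t(u)+\mathbf 1(u=u^*)-\mathbf 1(u=v_t^*),\quad u\in V,\qquad F(w^t,v_t)=\frac{\Phi(w^t)}{\Phi(d^t)}.
$$

The next proposition is a form of the known path formula; compare equation (10) of Bacallado et al. (2016), and the recursion in the proof of Lemma 2 of Bacallado, Sabot and Tarrès (2021). It holds for every $a\in\mathcal W$.

**Proposition 2** *Along any path $\gamma_t=(e_1,\dots,e_t)$, the function $d^t$ is symmetric, $d^t\ge\bar a>0$, and*
$$
P_a(\gamma_t)=\frac{F(w^t,v_t)}{F(a,o)}.\tag{4}
$$

*Proof.* The edges leaving $u^*$ are the reversals of the edges entering $u$, so $\bar a$ is symmetric. As $o=o^*$, it follows that $d^0$ is symmetric and $d^0\ge\bar a$. The edge $e_{t+1}$ leaves $v_t$ and its reversal leaves $v_{t+1}^*$, so $\bar w^{t+1}=\bar w^t+\mathbf 1_{v_t}+\mathbf 1_{v_{t+1}^*}$. Hence
$$
d^{t+1}=d^t+\mathbf 1_{v_t}+\mathbf 1_{v_t^*},\tag{5}
$$
which proves the first two claims. By definition, $d^t(v_t)=\bar w^t(v_t)$. Applying (3) to (1) and (5) gives
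$$
\frac{F(w^{t+1},v_{t+1})}{F(w^t,v_t)}=\frac{w^t(e_{t+1})}{d^t(v_t)}=p_{w^t}(e_{t+1}),
$$
and the product of these ratios is (4). $\square$

### 3.2. Changing the initial weights

Throughout the rest of this section the process has law $P_a$.

**Proposition 3** *Let $b=a+c\in\mathcal W$, where $c$ may take negative values. Then*
$$
M_t=\frac{F(w^t+c,v_t)}{F(w^t,v_t)}
$$
*is a positive martingale, and*
$$
M_t=\theta_t\prod_{e\in E}p_{w^t}(e)^{c(e)/2}.\tag{6}
$$
*Here $K^{-1}\le\theta_t\le K$ for a non-random constant $K$, and $\theta_t\to1$ on every trajectory along which $w^t(e)\to\infty$ for all $e\in E$.*

*Proof.* Along the same path, the process with initial weights $b$ has weights $w^t+c$. By (4), $M_t=M_0P_b(\gamma_t)/P_a(\gamma_t)$. This is a martingale: summing over the edges $e\in E$ which leave $v_t$,
$$
\mathbb E(M_{t+1}\mid\gamma_t)=M_0\sum_e\frac{P_b(\gamma_te)}{P_a(\gamma_t)}=M_t.
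$$

By the definition of $F$,
$$
M_t=\prod_{e\in E}\frac{G_e(w^t(e)+c(e))}{G_e(w^t(e))}\Bigg/\prod_{v\in V}\frac{G_v(d^t(v)+\bar c(v))}{G_v(d^t(v))}.
$$
For both forms of $G_u$ we have $G_u(z+h)/G_u(z)\sim z^{h/2}$ as $z\to\infty$. By continuity, the quotient of these two expressions lies between positive constants on any half-line $z\ge z_0$ with $z_0>0$ and $z_0+h>0$. Apply this to each factor, with $z_0=a(e)$ or $z_0=\bar a(v)$. The numbers $d^t(v)$ and $\bar w^t(v)$ are both at least $\bar a(v)$ and differ by at most 1. Their quotient therefore also lies between positive constants, and tends to 1 if the weights diverge. Consequently
$$
M_t=\theta_t\prod_{e\in E}w^t(e)^{c(e)/2}\Big/\prod_{v\in V}\bar w^t(v)^{\bar c(v)/2},
$$
with $\theta_t$ as stated. This is (6), because $\bar c(v)=\sum_{e:\,e^-=v}c(e)$. $\square$

### 3.3. The mixture representation

*Proof of Proposition 1.* Each step adds 2 to the total weight. The sequence $w^t/(2t)$ is therefore bounded, and each of its limit points $x$ has total mass 1. Every $w^t$ is symmetric. Also, $w^t-a$ counts the edges of a path and of its reversal, so its inflow and outflow at any vertex differ by at most 2. Hence every limit point is symmetric and balanced.

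*Step 1: halve the weights.* Take $c=-a/2$ in Proposition 3. Every factor of the product in (6) is then at least 1, so
$$
p_{w^t}(e)^{-a(e)/4}\le KM_t\qquad\text{for all }t\text{ and all }e\in E.
$$
A positive martingale converges, so $\sup_tM_t<\infty$ almost surely. Thus there is a random $\varepsilon>0$ with $p_{w^t}(e)\ge\varepsilon$ for all $t$ and $e$. Every limit point $x$ then satisfies
$$
\bar x(e^+)\ge x(e)\ge\varepsilon\,\bar x(e^-),\qquad e\in E,
$$
where the first inequality follows from balance. Since $\bar x$ is positive somewhere and the graph is strongly connected, $x$ is positive on all of $E$. So, almost surely, every limit point belongs to $\mathcal W$. In particular, each of the non-decreasing sequences $w^t(e)$ tends to infinity.

*Step 2: add a loop.* Fix a loop $\lambda=(f_1,\dots,f_m)$ and take $c=\sum_{i}(\mathbf 1_{f_i}+\mathbf 1_{f_i^*})$ in Proposition 3. This function is non-negative, symmetric and balanced. By (4),
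$$
M_0=F(a+c,o)/F(a,o)=P_a(\lambda).
$$
By (6), $M_t\le K$. So $M_t$ converges almost surely to a random variable $R_\lambda$ with $\mathbb ER_\lambda=P_a(\lambda)$.

Now let $t\to\infty$ in (6) along a subsequence on which $w^t/(2t)\to x$. By Step 1, $\theta_t\to1$ and $p_{w^t}\to p_x$. Using the symmetry of $x$ and $\bar x$, we obtain
$$
R_\lambda=\prod_{i=1}^m\{p_x(f_i)\,p_x(f_i^*)\}^{1/2}=\prod_{i=1}^m\frac{x(f_i)}{\{\bar x(f_i^-)\,\bar x(f_i^+)\}^{1/2}}=Q_x(\lambda).\tag{7}
$$
The last equality holds because $\lambda$ ends where it starts. There are countably many loops, so almost surely (7) holds for all loops $\lambda$ and all limit points $x$ at once.

*Step 3: complete paths to loops.* For a path $\gamma$, let $L(\gamma)$ be the set of loops obtained by continuing $\gamma$ until its next visit to $o$. These continuations are mutually exclusive. For $x\in\mathcal W$, the finite irreducible chain $Q_x$ makes one of them with probability 1. Every limit point $x$ therefore satisfies
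$$
Q_x(\gamma)=\sum_{\lambda\in L(\gamma)}Q_x(\lambda)=\sum_{\lambda\in L(\gamma)}R_\lambda.\tag{8}
$$
So all limit points define the same chain. That chain determines $p_x$ and its stationary distribution $\bar x$, and hence $x(e)=\bar x(e^-)p_x(e)$. Thus the limit point is unique, and $w^t/(2t)$ converges almost surely to a random $x\in\mathcal W$.

Taking expectations in (8) gives
$$
\mathbb E\,Q_x(\gamma)=\sum_{\lambda\in L(\gamma)}P_a(\lambda)\le P_a(\gamma).
$$
Both $\mathbb E\,Q_x(\gamma)$ and $P_a(\gamma)$ sum to 1 over the paths of a given length. Hence they are equal for every $\gamma$.

Outside $E$ the weights never change, so the limit $x$ vanishes there. Since $E\subset\mathcal A$, the limit satisfies Definition 1. The equality $P_a(\gamma)=\mathbb E\,Q_x(\gamma)$ is (2) for sequences whose transitions lie in $E$, and for all other sequences both sides of (2) are zero. $\square$

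## 4. Posterior distributions

The use of $\mu$ as a conjugate prior follows directly from Proposition 1. After a path $\gamma_t$ has been observed, the posterior distribution is $Q_x(\gamma_t)\,d\mu(x)/P_a(\gamma_t)$. The predictive probability of a continuation $\eta$ is
$$
\frac{1}{P_a(\gamma_t)}\int Q_x(\gamma_t\eta)\,d\mu(x)=\frac{P_a(\gamma_t\eta)}{P_a(\gamma_t)},
$$
which is its probability under the reinforced process continued from $v_t$ with weights $w^t$. That continued process is therefore also a mixture of reversible random walks with amnesia, whether or not $v_t$ is a palindrome. This covers the priors that Bacallado et al. (2016) propose for a non-palindromic initial state.

**Remark 1** *Recurrence, which the earlier argument has to establish first, is now a corollary. The distribution $\mu$ is concentrated on $\mathcal W$, and each chain $Q_x$ with $x\in\mathcal W$ crosses every edge of $E$ infinitely often, almost surely. By (2), so does the reinforced process.*
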